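# Universal Comparison Based Learning from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The similarity between $n$ objects is often accessible only through ordinal comparisons. For several geometric classes of similarities, $O(n)$ random comparisons determine most of the others, but efficient algorithms are known only in special cases. In this paper, we give one algorithm for all classes. If a class can be learned from $O(n)$ comparisons by any method, even an adaptive one with noiseless answers and unlimited time, then our algorithm learns it in polynomial time from $O(n)$ uniformly sampled noisy comparisons. For classes closed under deleting objects, this happens exactly when the balls have bounded VC dimension, and otherwise $\Theta(n^2)$ comparisons are needed. The algorithm tolerates Massart noise, and Tsybakov noise of any exponent above one. Under a planted tensor conjecture, this range is sharp: at exponent one, efficient algorithms need $n^{3/2-o(1)}$ triplets, even for points in $\mathbb R^4$.

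## 1 Introduction

In similarity learning, the objective is to predict which objects in a collection resemble each other. Since the work of Shepard (1962) on non-metric scaling, this has often been done from relative judgements. Given an unknown similarity $w$, two kinds of judgement are common:

**Triplet comparison:** is $w_{ij}$ larger than $w_{ik}$?

**Quadruplet comparison:** is $w_{ij}$ larger than $w_{kl}$?

An active learner chooses its questions, whereas a passive learner receives answers to random ones. We study passive learning under uniform sampling, where the goal is to answer all but an $\varepsilon$ fraction of the possible questions correctly.

The statistical cost of this task has been determined for several classes. For any sampling distribution and constant $\varepsilon$, Alon et al. (2024) showed that $O(nD)$ comparisons suffice for points in $\mathbb R^D$ and $O(n\ln n)$ for tree metrics, while arbitrary distances can require $\Omega(n^2)$. Their upper bounds rely on empirical risk minimisation, which is hard even to approximate on worst-case inputs under the Unique Games Conjecture (Arvanitakis et al., 2026a).

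Efficient methods use more structure or more data. Jain et al. (2016) learn Euclidean configurations from $O(Dn\ln n)$ triplets, given a known link function and norm bounds. Shen (2025) assumes a margin. Fan et al. (2020) embed into the line, using all triplets. Perrot et al. (2020) exactly recover a constant number of planted clusters from $O(n(\ln n)^2)$ comparisons. Closest to our question, Arvanitakis et al. (2026b) reconstruct a phylogenetic tree in polynomial time from $O(n)$ random quartet topologies with uniform noise.

**Motivation.** Each of these algorithms is tied to one model. This leaves two general questions open. Which classes of similarities can be learned from a constant number of comparisons per object? And for which of them can this be done efficiently? For general relations on triples, the two answers are believed to differ. Noisy 3-XOR is determined by $O(n)$ samples, but known polynomial-time algorithms need about $n^{3/2}$ (Alekhnovich, 2003; Barak and Moitra, 2016).

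**One algorithm for every learnable class.** We show that, for comparisons, the two questions have the same answer (Theorem 1). Adaptivity, noiseless answers and unlimited computation do not enlarge the family of classes that can be learned from $O(n)$ comparisons. For classes closed under deleting objects, the criterion is that balls have bounded VC dimension, and there is no rate between $n$ and $n^2$. This covers Euclidean and hyperbolic spaces of fixed dimension, trees and planar graphs, without any assumption on the positions of the points.

**A threshold in the noise model.** We allow the probability of a wrong answer to depend on the question in an unknown way. It suffices that the fraction of questions whose answers have bias below $t$ is $O(t^a)$ for some $a>1$. At $a=1$, the statistical cost remains linear, but the $n^{3/2}$ barrier appears (Theorem 2). This lower bound is conditional on a conjecture, for which we prove low-degree evidence. All our other results are unconditional.

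**Techniques and their sources.** We aggregate comparisons into a matrix by a reweighted form of the additive similarities of Perrot et al. (2020). We control this sparse matrix through Grothendieck's inequality, as in Guédon and Vershynin (2016). The iteration is analysed as online gradient descent (Zinkevich, 2003), in the manner of weak regularity arguments (Frieze and Kannan, 1999). Concentrating weight on undecided examples is familiar from learning noisy halfspaces (Chen et al., 2020; Diakonikolas et al., 2020). The connection between VC dimension and approximate block structure is known for graphs (Alon et al., 2007; Lovász and Szegedy, 2010).

## 2 Background and learning framework

Let $w$ be an unknown symmetric real $n\times n$ matrix. We call $e=(i,j)\in[n]^2$ a *pair*, and divide the pairs into *groups*. In the triplet setting, the groups are the rows. In the quadruplet setting, all pairs form one group. A *comparison* $(e,e')$ consists of two pairs from the same group. We call $w$ *tie-free* if $w_e\ne w_{e'}$ in every comparison, unless $e$ and $e'$ are the same unordered pair.

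**Sampling and ranks.** A passive comparison is drawn by choosing $e$ uniformly, and then $e'$ uniformly in the group of $e$. We write $\mathbf P$ and $\mathbf E$ for one such draw, and $\mathbb E$ for the expectation over the sample and coins of an algorithm.

The *rank matrix* $R\in[0,1]^{n\times n}$ has as its entry $R_e$ the fraction of pairs $e'$ in the group of $e$ with $w_{e'}\le w_e$. The gap $\Delta=R_e-R_{e'}$ has the sign of $w_e-w_{e'}$. For fixed $e'$, at most an $s$ fraction of its group has rank in $(R_{e'},R_{e'}+s]$. Hence
$$\mathbf P(0<|\Delta|\le s)\le 2s. \tag{1}$$

**Noise in comparisons.** Each sampled comparison comes with an independent answer $Y\in\{\pm1\}$ of mean $m(e,e')=-m(e',e)$. The function $m$ is unknown. We say that the noise has parameters $(A,a)$, where $A\ge1$ and $a>0$, if
$$m\Delta\ge0\qquad\text{and}\qquad \mathbf P\big(|m|<t|\Delta|\big)\le (At)^a\quad\text{for all }t>0. \tag{2}$$

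The second condition follows from the condition $\mathbf P(\Delta\neq0,\ |m|<t)\le(At)^a$ of Tsybakov (2004). It also holds, for every $a$, whenever $|m|\ge|\Delta|/A$. This includes Massart noise (Massart and Nédélec, 2006), where each question has its own error probability of at most $\eta<1/2$, with $A=1/(1-2\eta)$.

A *predictor* $g$ maps comparisons to $\{\pm1\}$, and its error is
$$\operatorname{err}(g)=\mathbf P(\Delta\ne0,\ g\ne\operatorname{sign}\Delta).$$
The error is thus measured against the true order, not against the noisy answers. **Our goal is to determine when, for every fixed $\varepsilon$, one can achieve $\mathbb E\operatorname{err}(g)\le\varepsilon$ in polynomial time from $O(n)$ passive comparisons.**

## 3 A theoretical analysis of iterated additive scores

We first describe the algorithm and give a guarantee that applies to any similarity matrix.

Matrix inner products and entrywise norms are normalised, so that $\langle M,M'\rangle=n^{-2}\sum_eM_eM'_e$, $\|M\|_2^2=\langle M,M\rangle$ and $\|M\|_1=n^{-2}\sum_e|M_e|$. The norm $\gamma_2(M)$ is the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over all factorisations $M_{ij}=u_i^\top v_j$. Its dual norm
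$$\|M\|_*=\max\{\langle M,X\rangle:\gamma_2(X)\le1\}$$
is the value of a semi-definite program (SDP). We measure the complexity of $w$ by
$$\kappa_\zeta(w)=\min\{\gamma_2(M)^2:\|R-M\|_1\le\zeta\}.$$

A matrix with entries in $[0,1]$ and at most $k$ distinct non-zero rows has $\gamma_2\le\sqrt k$, as one sees by taking each $u_i$ to be a coordinate vector or zero. In particular, $\kappa_\zeta(w)\le n$.

The algorithm maintains a matrix $H\in[0,1]^{n\times n}$. Given an integer $L$, split $[0,1]$ into $L$ intervals of equal length. Two pairs lie in the same *cell* if they belong to the same group and their entries in $H$ lie in the same interval. Let $\nu(e)$ be the fraction of the group of $e$ occupied by its cell. Given $\delta>0$, define
$$\omega(e,e')=\frac{\mathbb I\{e,e'\text{ lie in the same cell}\}}{\max\{\nu(e),\delta/L\}}.$$

**Algorithm 1.** The inputs are $\varepsilon\in(0,\frac12]$, $A\ge1$, $a>1$ and $\kappa\ge1$. Set
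$$\delta=\frac{\varepsilon^4}{7000A},\qquad L=\Big\lceil\big(A^a\delta^{-2a-2}\big)^{1/(a-1)}\Big\rceil,\qquad N=\Big\lceil\frac{81\kappa nL^4}{\delta^2}\Big\rceil,\qquad \beta=\frac L\delta\sqrt{\frac nN}.$$

1. Set $H=0$ and draw $\tau$ uniformly from $\{1,\dots,L^2\}$.
2. Repeat the following $\tau-1$ times.
   - Draw $N$ new answered comparisons $(e_l,e'_l,Y_l)$. With $\mathbf 1_e$ the indicator matrix of $e$, form
   $$S=\frac{n^2}{2N}\sum_{l=1}^N\omega(e_l,e'_l)\,Y_l\,(\mathbf 1_{e_l}-\mathbf 1_{e'_l}).$$
   - Among matrices with entries in $[-1,1]$ that sum to zero on every cell, find $\widehat G$ minimising $\|S-\widehat G\|_*$ up to an additive error $\beta$.
   - Replace $H$ by $H+\widehat G/L$, clipped entrywise to $[0,1]$.
3. Draw $N$ new answered comparisons. For each ordered pair of cells in a group, predict the majority of the answers that fall in it, and $+1$ if there is no majority.

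The minimisation in Step 2 is a single SDP, since by duality
$$\|M\|_*=\min\Big\{\sum_l\lambda_l:\ \operatorname{diag}(\lambda)\succeq\frac1{2n^2}\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}\Big\}.$$

In the first round, $S$ is the additive similarity of Perrot et al. (2020), up to scaling and symmetrisation. When the noise depends on the question, the expectation of this matrix need not be monotone in $w$, so one round is not enough.

**Proposition 1 (Learning a similarity of bounded complexity).** *Suppose that the noise has parameters $(A,a)$ with $a>1$, and that $\kappa_{1/L}(w)\le\kappa$. In either setting, Algorithm 1 returns $g$ with $\mathbb E\operatorname{err}(g)\le\varepsilon$. It uses at most*
$$L^2N=\kappa n\,(A/\varepsilon)^{O(a/(a-1))}$$
*comparisons, and runs in time polynomial in this number.*

The proof is given in Appendix A. We do not show that $H$ approaches $R$, or even that it orders the pairs correctly. We show that the pairs in a typical cell have nearly the same true rank. As long as this fails, the scores within cells correlate with $R$. By antisymmetry, they sum to zero on each cell and so barely correlate with $H$. The update therefore decreases $\|H-R\|_2$, which cannot go on for long. Step 3 then puts the cells in order.

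## 4 Similarities that can be learned from few comparisons

A *ball* of $w$ is a set $\{j:w_{ij}>\theta\}$, with centre $i$ and threshold $\theta$. In the triplet setting, let $d(w)$ be the VC dimension of the family of all balls. In the quadruplet setting, let $d(w)$ be the largest VC dimension of a family of balls with a common threshold. A class of matrices of varying sizes is *hereditary* if it is closed under deleting objects.

**Theorem 1 (Characterisation of linear sample complexity).** *Fix the triplet or the quadruplet setting. Let $\mathcal W$ be a class of tie-free similarity matrices that is closed under relabelling the objects. The following are equivalent.*

1. *For every $\varepsilon>0$, some learner has expected error at most $\varepsilon$ on $\mathcal W$ using $O(n)$ adaptive noiseless comparisons and unlimited time.*
2. *For every $\zeta>0$, $\sup_{w\in\mathcal W}\kappa_\zeta(w)<\infty$.*
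3. *For every $\varepsilon$, $A$ and $a>1$, Algorithm 1 with a suitable constant $\kappa$ has expected error at most $\varepsilon$ on $\mathcal W$ under noise with parameters $(A,a)$. In particular, $O(n)$ passive comparisons and polynomial time suffice.*

*If $\mathcal W$ is hereditary, these are also equivalent to:*

4. $\sup_{w\in\mathcal W}d(w)<\infty$.

*If $\mathcal W$ is hereditary and condition 4 fails, then even an adaptive noiseless learner needs $\Omega(n^2)$ comparisons to reach a certain absolute constant error. Finally, for $d\ge1$, every $w$ with $d(w)\le d$, with or without ties, is learned by Algorithm 1 from*
$$n\,(A/\varepsilon)^{O(da/(a-1))}$$
*comparisons.*

Theorem 1 is proved in Appendix B. Since $\kappa_\zeta\le n$, Algorithm 1 also matches the quadratic lower bound.

When the objects come from a known space, one may want an embedding rather than a predictor. In the next result, proved in Appendix C, a tie in the output counts as an error whenever the true comparison is strict.

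**Corollary 1 (Ordinal embedding in any space of finite VC dimension).** *Let $s$ be a symmetric similarity on a set $\mathcal X$ whose balls have finite VC dimension. Fix $\varepsilon$, $A$ and $a>1$. There is a polynomial-time algorithm that, given $O(n)$ passive comparisons from any tie-free matrix $w_{ij}=s(x_i,x_j)$ with noise parameters $(A,a)$, returns points $\hat x_1,\dots,\hat x_n\in\mathcal X$ whose comparisons have expected error at most $\varepsilon$.*

This algorithm contains a finite table that depends only on $(\mathcal X,s)$ and $\varepsilon$. For Euclidean spaces, the table can be computed by quantifier elimination.

**Remark 1 (Relation to earlier guarantees).** Balls have VC dimension $O(D)$ in Euclidean and hyperbolic space of dimension $D$. They have VC dimension at most $h-1$ in graphs without a $K_h$ minor, which include trees and planar graphs (Chepoi et al., 2007; Bousquet and Thomassé, 2015). To our knowledge, polynomial-time learning from $O(n)$ triplets under Massart noise has not appeared in the literature even for arbitrary points in the plane. The bounds of Alon et al. (2024) have a much better dependence on $D$ and $\varepsilon$, and allow any sampling distribution, but do not give an efficient algorithm.

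**Remark 2 (Necessity of the exponential dependence on $d$).** An $n\times n$ matrix has at most $n(n+1)$ balls, so $d(w)=O(\ln n)$ always. By Theorem 1, the class of all tie-free matrices needs $\Omega(n^2)$ comparisons. Hence any bound of the form $C(d)\,n$ that is valid for all $n$, at small constant error, has $C(d)=2^{\Omega(d)}$.

## 5 The limit of noise tolerance

The condition $a>1$ enters the analysis at one point. Comparisons within cells can form as little as a $1/L$ fraction of all comparisons, and their signal must exceed the width $1/L$ of a cell. We therefore need $\mathbf P(|m|\lesssim1/L)\ll1/L$. We now give evidence that every efficient algorithm faces this restriction.

**Planted tensor model.** Let $n$ be even, $\mathcal J=\{1,\dots,n/2\}$ and $\mathcal I=[n]\setminus\mathcal J$. Draw independent centred variables $z_1,\dots,z_n\in[-1,1]$ as follows.

- For $i\in\mathcal I$, let $z_i=1$ with probability $1/3$, and $z_i=-1/2$ otherwise.
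- For $j\in\mathcal J$, let $u_j=j/(2n)$, let $y_j\in\{\pm1\}$ have mean $u_j$, and set $z_j=(y_j-u_j)/2$.

An observation consists of a uniform triple $(i,j,k)$, with $i\in\mathcal I$ and distinct $j,k\in\mathcal J$, together with a random sign. The sign has mean $z_iz_jz_k$ in the planted case, and mean $0$ in the null case. Observations are independent given $z$.

**Conjecture 1.** *For every $c>0$, no polynomial-time test distinguishes the two cases from $n^{3/2-c}$ observations with advantage at least $1/2$ for all large even $n$.*

With symmetric variables $z$, this is the usual form of the noisy 3-XOR assumption. We need the asymmetric version, and we do not know a reduction between the two. Lemma 4 in Appendix D proves that the asymmetric version has the same $n^{3/2}$ barrier for low-degree polynomials.

**Theorem 2 (A computational gap at exponent one).** *Consider triplets from tie-free Euclidean configurations in $\mathbb R^4$, with noise satisfying $m\Delta\ge0$ and $\mathbf P(\Delta\ne0,\ |m|<t)\le64t$ for all $t>0$.*

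- ***(unlimited time)*** *For every $\varepsilon>0$, $O(n)$ passive triplets suffice for expected error $\varepsilon$.*
- ***(polynomial time)*** *Under Conjecture 1, there is an absolute constant $\varepsilon_0>0$ such that, for every $c>0$, no polynomial-time learner reaches expected error $\varepsilon_0$ from $n^{3/2-c}$ passive triplets.*

Theorem 2 is proved in Appendix D. The lower bound applies to arbitrary predictors, and it extends to all $a\le1$ because those conditions are weaker.

## 6 Conclusion

Under uniform sampling, every class of similarities that can be learned from linearly many comparisons can be learned efficiently and passively by one algorithm. For hereditary classes, the VC dimension of balls decides between linear and quadratic cost. Subject to Conjecture 1, the range of noise exponents is the best possible for triplets.

The exponents of $1/\varepsilon$ in our bounds are large, and we make no claim of practical efficiency. It remains open whether, for general classes and $n$ sufficiently large in terms of $d$, an efficient algorithm can use only $\operatorname{poly}(d/\varepsilon)$ comparisons per object.

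## Appendix A. Proof of Proposition 1

We first bound the estimation error in one round. We then show that little signal remains within cells, deduce that the ranks within cells are close, and analyse the final vote.

For the analysis, let Step 2 run for all $L^2$ rounds. Write $H^r$ for the matrix at the start of round $r$. The algorithm uses the cells of $H^\tau$.

**Concentration in one round.** Condition on the current $H$, and define
$$G_e=\mathbf E[\omega(e,e')m(e,e')\mid e].$$
We have $|G_e|\le1$ because $\mathbf E[\omega\mid e]\le1$. The two pairs of a comparison are exchangeable, $\omega$ is symmetric and $m$ is antisymmetric. It follows that $G$ sums to zero on each cell, that $\mathbb ES=G$, and that
$$\langle G,R\rangle=\tfrac12\mathbf E[\omega m\Delta]. \tag{3}$$

For $x,y\in\{\pm1\}^n$, the quantity $\langle S,xy^\top\rangle$ is an average of $N$ independent variables in $[-L/\delta,L/\delta]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
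$$\mathbb E\max_{x,y}\langle S-G,xy^\top\rangle\le\frac L\delta\sqrt{\frac{2\ln 4^n}{N}}\le2\beta.$$
Grothendieck's inequality states that $\|M\|_*\le K_G\max_{x,y}\langle M,xy^\top\rangle$ with $K_G<2$. Hence $\mathbb E\|S-G\|_*\le4\beta$.

Since $G$ is feasible in the minimisation of Step 2,
$$\mathbb E\|\widehat G-G\|_*\le2\,\mathbb E\|S-G\|_*+\beta\le9\beta\le\frac1{L\sqrt\kappa}.$$
Choose $M$ with $\|R-M\|_1\le1/L$ and $\gamma_2(M)\le\sqrt\kappa$. The entries of $\widehat G-G$ lie in $[-2,2]$, so
$$\mathbb E|\langle\widehat G-G,R\rangle|\le2\|R-M\|_1+\sqrt\kappa\,\mathbb E\|\widehat G-G\|_*\le\frac3L. \tag{4}$$

**Upper bound for the signal within cells.** Clipping does not increase the distance to $R$. Therefore
$$\|H^{r+1}-R\|_2^2\le\|H^r-R\|_2^2-\frac2L\langle\widehat G^r,R-H^r\rangle+\frac1{L^2}.$$
Summing over $r$ and using $\|H^1-R\|_2\le1$ gives
$$\frac1{L^2}\sum_{r=1}^{L^2}\langle\widehat G^r,R-H^r\rangle\le\frac1L.$$

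On each cell, $\widehat G^r$ sums to zero and $H^r$ varies by at most $1/L$. Thus $\langle\widehat G^r,H^r\rangle\le1/L$. With (4), we obtain $\mathbb E\langle G^\tau,R\rangle\le5/L$. From now on, the cells and $\omega$ are those of $H^\tau$. By (3),
$$\mathbb E\,\mathbf E[\omega m\Delta]\le\frac{10}L. \tag{5}$$

**Upper bound for the spread of ranks within cells.** Let $\bar R$ be obtained by averaging $R$ on each cell. Each group has at most $L$ cells, so the cells with $\nu<\delta/L$ contain at most a $\delta$ fraction of all pairs. Jensen's inequality on the other cells gives
$$\|R-\bar R\|_1\le\delta+\mathbf E[\omega|\Delta|].$$

Let $t=1/(L\delta^2)$. Every comparison satisfies $|\Delta|\le\delta$, or $|m|<t|\Delta|$, or $|\Delta|\le m\Delta/(t\delta)$. Using $\mathbf E\omega\le1$, $\omega\le L/\delta$ and (2),
$$\mathbf E[\omega|\Delta|]\le\delta+\frac L\delta(At)^a+\frac{\mathbf E[\omega m\Delta]}{t\delta}.$$
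The middle term equals $A^aL^{1-a}\delta^{-2a-1}$, which is at most $\delta$ by the choice of $L$. This is where we need $a>1$. By (5), the last term has expectation at most $10\delta$. Hence
$$\mathbb E\|R-\bar R\|_1\le13\delta. \tag{6}$$

**Analysis of the vote.** Call an ordered pair of cells from one group a *block*. There are at most $nL^2$ blocks. For a block $b$, let $\mu_b=\mathbf E[m\,\mathbb I_b]$, and let $\hat\mu_b$ be the empirical mean of $Y\mathbb I_b$ in Step 3. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_b|\hat\mu_b-\mu_b|\le\mathbb E\sum_b\sqrt{\mathbf P(b)/N}\le\sqrt{nL^2/N}\le\delta. \tag{7}$$

The prediction $g_b$ on $b$ has the sign of $\hat\mu_b$, so $|\mu_b|-g_b\mu_b\le2|\hat\mu_b-\mu_b|$. The quantity $\bar\Delta=\bar R_e-\bar R_{e'}$ is constant on blocks and lies in $[-1,1]$. Therefore
$$\mathbf E[m\bar\Delta]-\mathbf E[mg|\bar\Delta|]\le2\sum_b|\hat\mu_b-\mu_b|.$$

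Replacing $\bar\Delta$ by $\Delta$ changes each term on the left by at most $2\|R-\bar R\|_1$. Moreover, $m\Delta-mg|\Delta|=2m\Delta\,\mathbb I\{g\ne\operatorname{sign}\Delta\}$. With (6) and (7), this gives
$$\mathbb E\,\mathbf E\big[m\Delta\,\mathbb I\{g\ne\operatorname{sign}\Delta\}\big]\le27\delta.$$

Finally, let $s=\varepsilon/4$ and $t'=\varepsilon/(4A)$. Every comparison with $\Delta\ne0$ satisfies $|\Delta|\le s$, or $|m|<t'|\Delta|$, or $m\Delta\ge t's^2$. By (1) and (2),
$$\mathbb E\operatorname{err}(g)\le2s+(At')^a+\frac{27\delta}{t's^2}\le\frac\varepsilon2+\frac\varepsilon4+\frac{1728A\delta}{\varepsilon^3}\le\varepsilon.$$
The algorithm draws $\tau N\le L^2N$ comparisons and solves fewer than $L^2$ SDPs of polynomial size. ∎

## Appendix B. Proof of Theorem 1

Proposition 1 shows that condition 2 implies condition 3. Condition 3 implies condition 1, since noiseless answers satisfy (2) with $A=1$. We prove the remaining implications in three lemmas. Lemma 1 and Proposition 1 also give the quantitative bound in the theorem.

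### B.1 Bounded VC dimension implies bounded complexity

**Lemma 1.** *If $d(w)\le d$ and $0<\zeta\le1$, then $\kappa_\zeta(w)\le\mathrm e(d+1)(2\mathrm e/\zeta)^d$.*

*Proof.* We use the theorem of Haussler (1995). Every family of subsets of $[n]$ with VC dimension at most $d$ has a subfamily of size at most $k=\mathrm e(d+1)(2\mathrm e/\zeta)^d$ that approximates each member within Hamming distance $\zeta n$.

For $t\in(0,1)$, let $B^t_e=\mathbb I\{R_e>t\}$. On each group, $R$ is a non-decreasing function of $w$. Thus the rows of $B^t$ are indicators of balls, with a common threshold in the quadruplet setting. Replacing each row by its approximation gives $M^t$ with $\|B^t-M^t\|_1\le\zeta$ and $\gamma_2(M^t)\le\sqrt k$.

The matrix $R=\int_0^1B^t\,dt$ is a finite convex combination of the $B^t$. The same combination of the $M^t$ proves the claim. ∎

### B.2 Learnability implies bounded complexity

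**Lemma 2.** *Let $w$ be tie-free and $0<\varepsilon\le1$. Suppose that a learner making at most $Cn$ adaptive noiseless comparisons has expected error at most $\varepsilon$ on every relabelling of $w$. Then $\kappa_{7\varepsilon}(w)\le2^{O((C+1)/\varepsilon)}$.*

*Proof.* Since $\kappa_\zeta\le n$, we may assume that $n\ge9/\varepsilon$. Logarithms are in base two.

**Estimating the ranks.** Run the learner on $(w_{\pi(i)\pi(j)})_{ij}$, where $\pi$ is a uniform permutation. Fix its coins so that its mean error over $\pi$ is at most $\varepsilon$. Its sequence of answers $Z$ takes at most $2^{Cn}$ values and determines its predictor $g$.

Let $\hat R_e=\mathbf P(g(e,e')=1\mid e)$. Ties have probability at most $2/n$, so the mean of $|\hat R_{ij}-R_{\pi(i)\pi(j)}|$ over $i$, $j$ and $\pi$ is at most $\varepsilon+2/n$. By averaging, there is a partition $[n]=I\cup J$ with $|I|=\lfloor n/2\rfloor$ for which this mean, restricted to $I\times J$, is at most $\varepsilon_1=2\varepsilon+4/n$.

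**Information about one row.** Condition on the restriction $\rho$ of $\pi$ to $J$. This fixes $U=\pi(I)$. Let $i$ be uniform in $I$, and set $V=\pi(i)$ and $W=(i,Z)$. Then $V$ is uniform on $U$. By subadditivity of entropy, the mutual information between $V$ and $W$ is at most
$$\log|I|-\frac{\log(|I|!)-Cn}{|I|}\le 3C+2=:h.$$

Given $\rho$, the variable $W$ determines the vector $\phi(W)=(\hat R_{i,\rho^{-1}(x)})_{x\notin U}$. Let $\ell(v,W)$ be the mean of $|R_{vx}-\phi(W)_x|$ over $x\notin U$. Let $\varepsilon_\rho$ be the conditional expectation of $\ell(V,W)$. The average of $\varepsilon_\rho$ over $\rho$ is at most $\varepsilon_1$.

**Covering the rows.** We use the random codebook argument of rate–distortion theory. For $v\in U$, let $\varepsilon_v$ be the expectation of $\ell(v,W)$ given $V=v$. Let $h_v$ be the Kullback–Leibler divergence of the law of $W$ given $V=v$ from the marginal law of $W$. The average of $h_v$ is at most $h$, so $h_v\le h/\varepsilon$ for all but an $\varepsilon$ fraction of $v$.

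The event $\{\ell(v,W)\le2\varepsilon_v\}$ has probability at least $1/2$ given $V=v$. If its probability under the marginal law is $p_v$, the data processing inequality gives $h_v\ge\frac12\log(1/p_v)-1$. Thus $p_v\ge2^{-2h_v-2}$.

Draw $k=\lceil2^{2h/\varepsilon+2}/\varepsilon\rceil$ independent copies of $W$. For each $v$ with $h_v\le h/\varepsilon$, all copies miss this event with probability at most $\mathrm e^{-1/\varepsilon}\le\varepsilon$. Hence some set of $k$ vectors approximates the rows of $R$ on $U\times U^c$ with mean error at most $2\varepsilon_\rho+2\varepsilon$. Let $M^\rho$ be this approximation, extended by zero. Then $\gamma_2(M^\rho)\le\sqrt k$.

**Averaging over $\rho$.** Each off-diagonal pair lies in $U\times U^c$ with the same probability $p=|I||J|/(n(n-1))\ge1/4$. Let $M$ be the average of $M^\rho/p$ over $\rho$. By convexity, $\gamma_2(M)\le4\sqrt k$. The diagonal contributes at most $1/n$ to the error, so
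$$\|R-M\|_1\le\frac1n+2\varepsilon_1+2\varepsilon=6\varepsilon+\frac9n\le7\varepsilon.\qquad∎$$

### B.3 Unbounded VC dimension forces quadratic cost

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. If $\mathcal W$ is hereditary, closed under relabelling and has unbounded $d(w)$, then expected error $c_0/10$ on $\mathcal W$ requires $\Omega(n^2)$ adaptive noiseless comparisons.*

*Proof.* Let $q=\lfloor n/2\rfloor$. Choose $w\in\mathcal W$ whose balls shatter a disjoint union $T\cup T'$, where $|T|=n-q$ and $|T'|=n$. In the quadruplet setting, these balls have a common threshold.

For any $F\subseteq T$, the $n$ sets $F\cup\{x\}$ with $x\in T'$ are pairwise incomparable. Balls with the same centre are nested, so at least $n$ distinct centres have a ball that meets $T$ exactly in $F$.

Given any $P\in\{0,1\}^{q\times(n-q)}$, we can therefore greedily choose $q$ distinct centres outside $T$ whose balls realise the rows of $P$. Restrict $w$ to these centres and $T$, and label them in this order. Call the result $w^P\in\mathcal W$.

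Let $P$ and $P'$ be independent and uniform. Call a row *good* if each of the patterns $(P_e,P'_e)=(1,0)$ and $(0,1)$ occurs in it at least $|T|/8$ times. Rows fail to be good independently, each with probability $\mathrm e^{-\Omega(n)}$. So at least half of the rows are good, except with probability $\mathrm e^{-\Omega(n^2)}$. By a union bound, there is a family $\mathcal F$ of $2^{\Omega(n^2)}$ matrices in which every two members have this property.

Suppose that $e$ has pattern $(1,0)$, that $e'$ has pattern $(0,1)$, and that they lie in the same group. Then $w^P_e>w^P_{e'}$ and $w^{P'}_e<w^{P'}_{e'}$. In both settings, such comparisons have probability at least an absolute constant $c_0$. No predictor can thus have error below $c_0/2$ on two members of $\mathcal F$.

By Markov's inequality, a learner with expected error $c_0/10$ identifies a uniform member of $\mathcal F$ with probability at least $4/5$. With $Q$ binary answers, this probability is at most $2^Q/|\mathcal F|$. Hence $Q=\Omega(n^2)$. ∎

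Lemma 2 shows that condition 1 implies condition 2. Lemma 1 shows that condition 4 implies condition 2. For hereditary classes, Lemma 3 shows that condition 1 implies condition 4. This completes the proof of Theorem 1.

## Appendix C. Proof of Corollary 1

Let $\zeta>0$ be small, with $1/\zeta$ an integer. We show that a good embedding with boundedly many distinct points exists, and then search for one.

**Existence of a small embedding.** If $n<2/\zeta$, the true embedding already has boundedly many points. Assume that $n\ge2/\zeta$.

The matrix $\zeta\sum_{l=1}^{1/\zeta}\mathbb I\{R>l\zeta\}$ is entrywise within $\zeta$ of $R$. By Haussler's theorem, a list of $k$ sets, with $k$ independent of $n$, approximates all balls within distance $\zeta n$. Substitute these sets for the rows of the indicator matrices. This gives $M$ with $\|R-M\|_1\le2\zeta$, having at most $k^{1/\zeta}$ distinct rows and $2^k$ distinct columns.

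Partition the objects according to their row and column in $M$, and subdivide the parts until each has size at most $\zeta n$. This can be done with at most $K=k^{1/\zeta}2^k+2/\zeta$ parts. Choose a uniform representative independently in each part, and move every object to the point of its representative.

With probability at least $1-6\zeta$, the three or four objects of a random comparison lie in different parts. Given those parts, both the comparison and its image are uniform on their product, and they have the same entries of $M$. Hence, if $\Delta'$ is the gap of the image, the expectation of $|\Delta-\Delta'|$ on this event is at most $4\|R-M\|_1\le8\zeta$.

An error on this event requires $0<|\Delta|\le\sqrt\zeta$ or $|\Delta-\Delta'|>\sqrt\zeta$. By (1) and Markov's inequality, some embedding with at most $K$ distinct points has error at most $6\zeta+2\sqrt\zeta+8\sqrt\zeta\le16\sqrt\zeta$.

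**Finding an embedding.** Tuples of $K$ points in $\mathcal X$ induce finitely many patterns of comparisons. Store one tuple for each pattern. Use Theorem 1 to obtain $g$ with $\mathbb E\operatorname{err}(g)\le\zeta$.

For each stored tuple, consider assigning the objects to its points so as to agree with $g$ on as many comparisons as possible. We ignore comparisons of an unordered pair with itself. This is a constraint satisfaction problem with alphabet size $K$ and arity $r\le4$. For fixed $K$, $r$ and $\zeta$, an assignment within $\zeta n^r$ of the optimum, in expectation, can be found in polynomial time (Andersson and Engebretsen, 1998; Yaroslavtsev, 2014).

Return the best assignment over all tuples. By the triangle inequality, its expected error is at most $16\sqrt\zeta+3\zeta$, which is below $\varepsilon$ for small $\zeta$. ∎

## Appendix D. Proof of Theorem 2

### D.1 The statistical upper bound

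Triplet predictors induced by $n$ points in $\mathbb R^D$ have VC dimension $O(nD)$ (Alon et al., 2024). The true configuration is a Bayes predictor for the noisy answers. Hence, for any fixed $\varepsilon'>0$, empirical risk minimisation on $O(n)$ triplets returns $g$ with
$$\mathbb E\,\mathbf E\big[|m|\,\mathbb I\{\Delta\ne0,\ g\ne\operatorname{sign}\Delta\}\big]\le\varepsilon'.$$
Then $\mathbb E\operatorname{err}(g)\le64t+\varepsilon'/t$ for every $t>0$. Choosing $t$ and then $\varepsilon'$ small proves the first claim.

### D.2 The reduction

**The configuration.** Use the variables of the planted tensor model. For a small $\lambda>0$, set $r_j=\sqrt{1-\lambda^2u_j}$ and
$$x_j=\big(r_j\cos2^{-j},\ r_j\sin2^{-j},\ 0,\ \lambda y_j\big)\quad\text{for } j\in\mathcal J,$$
$$x_i=\big(0,\ 0,\ 10+2^{-i},\ \lambda\,\mathbb I\{z_i=1\}\big)\quad\text{for } i\in\mathcal I.$$
The similarity is the negative distance.

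Call a triplet $(i,j,k)$ *hidden* if $i\in\mathcal I$ and $j,k\in\mathcal J$ are distinct. At $\lambda=0$, every other triplet with $j\ne k$ has a strict answer that is efficiently computable from the indices. For small enough $\lambda$, these answers are unchanged, whatever the value of $z$.

For $i\in\mathcal I$ and $j\in\mathcal J$,
$$\|x_i-x_j\|^2=1+(10+2^{-i})^2+\lambda^2\Big[(y_j-\mathbb I\{z_i=1\})^2-u_j\Big].$$
Thus an anchor with $z_i=-1/2$ prefers the larger index. An anchor with $z_i=1$ prefers $y=+1$ to $y=-1$, and otherwise prefers the larger index. In particular, the configuration is tie-free.

**The answers.** Draw a uniform triplet. If it is not hidden, output its correct answer, or a fair coin if $j=k$. If it is hidden, replace it by the triple $(i,j,k)$ of the next tensor observation. With equal probabilities, take either the observed sign or an independent sign of mean $(1-u_ju_k)/4$. Multiply the result by $g_0=\operatorname{sign}(j-k)$.

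The triplets produced are independent and uniform. In the planted case, the answer to a hidden triplet has mean
$$m=\frac{g_0}8\Big[1-u_ju_k+z_i(y_j-u_j)(y_k-u_k)\Big].$$
By antisymmetry, it suffices to consider $j>k$, so that $0<u_k<u_j\le1/4$. The cases are as follows.

| Case | Value of $8m$ | Closer to $i$ |
|---|---|---|
| $z_i=-1/2$ | at least $\frac{15}{16}-\frac{25}{32}=\frac5{32}$ | $j$ |
| $z_i=1$, $y_j=y_k$ | at least $\frac{15}{16}$ | $j$ |
| $z_i=1$, $(y_j,y_k)=(1,-1)$ | $u_j-u_k$ | $j$ |
| $z_i=1$, $(y_j,y_k)=(-1,1)$ | $-(u_j-u_k)$ | $k$ |

In every case, $m$ has the correct sign and $|m|\ge|u_j-u_k|/16=|j-k|/(32n)$. Hence, for $t\le1$,
$$\mathbf P(\Delta\ne0,\ |m|<t)\le\mathbf P(0<|j-k|<32nt)\le64t.$$
The bound is trivial for $t>1$. The noise condition therefore holds for every value of $z$.

**The test.** For a predictor $g$, define
$$\Psi(g)=\mathbf E\big[m\,(g-g_0)\,\mathbb I\{\text{hidden}\}\big].$$
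In the null case, $m=g_0(1-u_ju_k)/8$ on hidden triplets. So $\Psi(g)\le0$ for every $g$.

In the planted case, only the last row of the table contributes to $\Psi(\operatorname{sign}\Delta)$, each triplet with weight $|u_j-u_k|/4$. A given hidden triplet falls in that row with probability at least $\frac13\cdot\frac38\cdot\frac12$ over $z$. Hence the mean of $\Psi(\operatorname{sign}\Delta)$ over $z$ is at least $2c_1$, for an absolute constant $c_1>0$. Changing one coordinate of $z$ changes this quantity by $O(1/n)$. By the bounded differences inequality, it is at least $c_1$ with probability $1-o(1)$.

Let $\varepsilon_0=c_1/100$. Suppose that a polynomial-time learner reaches expected error $\varepsilon_0$ from $n^{3/2-c}$ triplets, where we may assume that $c<1/2$. Run it on the simulated data, stopping at its time bound. In the planted case, Markov's inequality gives $\operatorname{err}(g)\le c_1/4$ with probability at least $0.96$. On both events together,
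$$\Psi(g)\ge\Psi(\operatorname{sign}\Delta)-2\operatorname{err}(g)\ge c_1/2.$$

Estimate $\Psi(g)$ from $n$ further simulated triplets, and declare the planted case if the estimate exceeds $c_1/4$. This test has advantage at least $0.96-o(1)$ and uses at most $2n^{3/2-c}$ observations, contradicting Conjecture 1. ∎

### D.3 Low-degree evidence for Conjecture 1

We follow the standard low-degree calculation (see Kunisky et al., 2019).

**Lemma 4.** *Let $F$ be a function of $N$ tensor observations that depends arbitrarily on the triples and has degree at most $q$ in the signs. If $N\sqrt q=o(n^{3/2})$, then*
$$|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|\le o(1)\sqrt{\operatorname{Var}_{\rm null}F}.$$

*Proof.* The likelihood ratio is $\mathbb E_z\prod_{l=1}^N(1+Y_lz_{i_l}z_{j_l}z_{k_l})$. Under the null, its projection onto degrees $1,\dots,q$ in the signs has squared norm
$$\sum_{r=1}^q\binom Nr\,\mathbb E_{\rm triples}\Big(\mathbb E_z\prod_{l=1}^rz_{i_l}z_{j_l}z_{k_l}\Big)^2.$$

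The inner expectation is at most one in absolute value, and it vanishes if some object occurs exactly once. Otherwise, at least $3r/2$ of the $3r$ positions repeat an earlier object. Given the earlier positions, each position is uniform over at least $n/2-1\ge n/4$ objects, so it is a repeat with probability at most $12r/n$.

A union bound over the set of repeated positions bounds the $r$-th term by
$$\Big(\frac{\mathrm eN}r\Big)^r8^r\Big(\frac{12r}n\Big)^{3r/2}\le\Big(\frac{C'N\sqrt q}{n^{3/2}}\Big)^r,$$
where $C'$ is an absolute constant. The sum is therefore $o(1)$, and the claim follows from the Cauchy–Schwarz inequality. ∎
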